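# Semidefinite Formulations of Polynomial Approximation in Lebesgue Spaces: Exact for Integer $q$, of Size Polynomial in $\log(1/\epsilon)$ for Every $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devolder, Glineur and Nesterov approximate linear problems over an $L^q$ ball by restricting them to polynomials of degree at most $n$ on $[-1,1]$. They put the restricted problem in conic form for $q=2$ and $q=\infty$, and ask about the other exponents. We answer this question. For every positive integer $q$, the $L^q$ unit ball of these polynomials has an exact semidefinite representation of size $O(q^4n^3)$. For every real $q\ge1$, it can be approximated within a factor $1+\epsilon$ by a set with a representation of size $O((qn+\log(1/\epsilon))^6)$. The error cannot be removed when $n\ge2$ and $q$ is finite and not an integer.

## Introduction: From the sum to the integral

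Compare the two constraints

$$\sum_{j=0}^n|x_j|^q\le1,\quad x\in\mathbb R^{n+1},\qquad\qquad \int_{-1}^1|p(t)|^q\,dt\le1,\quad \deg p\le n .$$

The first is a standard object of conic optimization. The second has the same number of variables. But unless $q$ is even, its integrand is singular at the zeros of $p$, and these move with $p$.

**Motivations.** The second constraint is the only nonlinear one in the approximation scheme of Devolder, Glineur and Nesterov [1]. They prove convergence of the scheme, under regularity hypotheses, for all finite $q$. A structured convex formulation for $q\ne2,\infty$ is one of their open problems.

**Earlier work.** The case $q=\infty$ follows from sums of squares [2]. For even $q$, Gauss quadrature turns the integral into a finite sum. For the other exponents, the available bounds for discretizing the norm are polynomial in $1/\epsilon$ (see, e.g., [3]).

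General results do not settle the question. Convex semialgebraic sets need not be semidefinite representable [4]. The positive theorems for curved boundaries [5, 6] assume more smoothness than odd $q$ provides, and give no size bound. For $q=1$, the polar of the ball is Markov's moment body [7], whose representability is asked in [8]. Approximations of size polynomial in $\log(1/\epsilon)$ are known for the Lorentz cone [9] and for the matrix logarithm [10].

**Outline.** Section 1 states the problem and the results. Section 2 treats integer exponents, and Section 3 real exponents. Section 4 returns to the optimization problems of [1].

## 1. Problem description

### Functional problem and polynomial approximation

Let $1/q+1/q'=1$, $M>0$ and $\gamma,a_1,\dots,a_L\in L^{q'}([-1,1])$. The functional problem is

$$F^{q,*}=\inf\Big\{\int_{-1}^1 f\gamma\ :\ \int_{-1}^1 fa_i=b_i\ \ (i=1,\dots,L),\quad \|f\|_q\le M\Big\}.\tag{$F^q$}$$

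Let $\pi^n$ be the space of real polynomials of degree at most $n$, with $n\ge1$. Requiring $f\in\pi^n$ gives the problem $(P_n^q)$, with value $P_n^{q,*}$. It is a linear problem over a multiple of

$$B_n^q=\{p\in\pi^n:\|p\|_q\le1\}.$$

### Semidefinite representations

A set has a *semidefinite representation of size $N$* if it is an affine image of the solution set of a system of affine equations and linear matrix inequalities of total order $N$. Affine images and preimages do not increase the size. Intersections add the sizes.

The representation is *strictly feasible* if some solution makes all the matrices positive definite. We use conic duality [11] in the following form.

**(D)** If $C$ has a strictly feasible representation of size $N$, then the epigraph of its support function has a representation of size $N+1$, given by the dual program.

### Results

All constants in $O(\cdot)$ are absolute.

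**Theorem 1.** *For all integers $q,n\ge1$, the ball $B_n^q$ has an explicit semidefinite representation with rational data and size $O(q^4n^3)$.*

**Theorem 2.** *For every real $q\ge1$, every $n\ge1$ and every $0<\epsilon\le1/2$, there is a set $C$ with*

$$B_n^q\subset C\subset(1+\epsilon)B_n^q$$

*that has a semidefinite representation of size $O\big((qn+\log(1/\epsilon))^6\big)$.*

These are the main results. The following complement rests on a classical argument of Abel. It shows that Theorem 1 covers every finite exponent for which exactness is possible in all degrees.

**Proposition 3.** *If $n\ge2$ and $q<\infty$ is not an integer, then $B_n^q$ is not semialgebraic. Hence it has no semidefinite representation.*

## 2. Resolving the polynomial problem: case $q$ integer

**Aim.** Describe $B_n^q$ exactly.

**How.** We lift $p$ to variables that stand for $p^i$ and for the moments of $p^i\operatorname{sgn}p$. The sign function is controlled by a matrix moment theorem, which we prove first.

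### 2.1 Tool: a moment theorem

For measurable $h:(0,\pi)\to[-1,1]$, put

$$m_j(h)=\int_0^\pi h\sin j\theta\,d\theta=\int_{-1}^1 h\,U_{j-1}(t)\,dt .$$

Here $t=\cos\theta$, the $U_j$ are the Chebyshev polynomials of the second kind, and $h$ is regarded as a function of either variable.

The imaginary part of $\sum_j m_j(h)z^j$ is $\pi/2$ times the Poisson integral of the odd extension of $h$. The function $2\operatorname{artanh}$ maps the unit disc $\mathbb D$ conformally onto the strip $|\operatorname{Im}w|<\pi/2$. Therefore

$$\sum_{j\ge1}m_j(h)z^j=2\operatorname{artanh}\omega(z)\tag{1}$$

defines a bijection between these $h$, up to null sets, and the analytic maps $\omega:\mathbb D\to\mathbb D$ with real Taylor coefficients and $\omega(0)=0$.

This is the classical substitution for Markov's problem [7]. It is nonlinear. We linearize it by using the Gram matrix of the powers of $\omega$ as the variable, and by allowing $\omega$ to be matrix-valued.

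Write $\mathbb S^k$ for the real symmetric $k\times k$ matrices.

**Theorem 4.** *For all $d,k\ge1$ there is a convex cone $\mathcal M_{d,k}$ of tuples $(Y,H)=(Y,H_1,\dots,H_d)\in(\mathbb S^k)^{d+1}$, with a strictly feasible rational representation of size $k(2d^2+1)$, such that:*

* **(M1)** *For all $c\in\mathbb R^k$ and all measurable $h$ with $|h|\le1$, the tuple $Y=cc^T$, $H_j=m_j(h)cc^T$ belongs to $\mathcal M_{d,k}$.*
* **(M2)** *For every $(Y,H)\in\mathcal M_{d,k}$, there is a measurable $\mathbb S^k$-valued function $\mathbf h$ with $-Y\preceq\mathbf h\preceq Y$ and $H_j=\int_{-1}^1\mathbf h\,U_{j-1}\,dt$ for $j\le d$.*

*Proof.* **The cone.** The variable is a symmetric matrix $\Gamma$ with $k\times k$ blocks $\Gamma[l,i;l',j]$. The block indices are $(0,0)$ and the pairs $(l,i)$ with $1\le l\le d$, $0\le i<d$. A block with an index $(0,i)$, $i\ge1$, is read as zero.

For $0\le l,l'<d$ and $1\le i,j\le d$, define

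$$\Xi[l,i;l',j]=\sum_{s=1}^{\min(i,j)}\big(\Gamma[l,i-s;l',j-s]-\Gamma[l+1,i-s;l'+1,j-s]\big).$$

The cone $\mathcal M_{d,k}$ is the image of $\{\Gamma\succeq0,\ \Xi\succeq0\}$ under

$$Y=\Gamma[0,0;0,0],\qquad H_j=\sum_{l\le j,\ l\text{ odd}}\frac1l\big(\Gamma[0,0;l,j-l]+\Gamma[l,j-l;0,0]\big).$$

Take $\Gamma$ block diagonal, with $\Gamma[l,i;l,i]=(2d)^{-l}I$. Then $\Xi$ is diagonal with positive entries, so the system is strictly feasible.

**Proof of (M1).** Let $\omega$ correspond to $h$ by (1), and put $v=\omega/z$. Then $|v|\le1$ by the Schwarz lemma. Let $v_{l,i}$ be the coefficient of $z^i$ in $v^l$, and take

$$\Gamma[l,i;l',j]=v_{l,i}v_{l',j}\,cc^T .$$

This matrix is positive semidefinite, and (1) gives $H_j=m_j(h)cc^T$.

We have $\Xi=\Xi_0\otimes cc^T$ for a scalar matrix $\Xi_0$. For a real vector $(\alpha_{l,i})$, put $f=\sum\alpha_{l,i}z^{d-i}v^l$. Then

$$\alpha^T\Xi_0\alpha=|f|_d^2-|vf|_d^2,$$

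where $|\cdot|_d$ is the Euclidean norm of the first $d$ Taylor coefficients. These coefficients of $vf$ depend only on those of $f$, and multiplication by $v$ is a contraction of $H^2$. Hence $\Xi\succeq0$.

**Proof of (M2).** We use the lurking isometry argument of interpolation theory [12]. Factor

$$\Gamma[l,i;l',j]=X_{l,i}^TX_{l',j},\qquad \Xi[l,i;l',j]=\xi_{l,i}^T\xi_{l',j}.$$

Put $\xi_{l,0}=0$, $X=X_{0,0}$, and $X_{0,i}=0$ for $i\ge1$.

By the definition of $\Xi$, the families $(\xi_{l,i};X_{l,i})$ and $(\xi_{l,i+1};X_{l+1,i})$, with $0\le l,i<d$, have the same Gram matrix. So there is an orthogonal matrix with

$$\begin{pmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{pmatrix}\begin{pmatrix}\xi_{l,i}\\X_{l,i}\end{pmatrix}=\begin{pmatrix}\xi_{l,i+1}\\X_{l+1,i}\end{pmatrix}.\tag{2}$$

Put $V(z)=R_{22}+zR_{21}(I-zR_{11})^{-1}R_{12}$. For $0<|z|<1$ and a vector $x$, let $\xi=z(I-zR_{11})^{-1}R_{12}x$. The orthogonal matrix sends $(\xi;x)$ to $(\xi/z;V(z)x)$. Hence $\|V(z)\|\le1$ on $\mathbb D$.

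Let $X_l(z)=\sum_iX_{l,i}z^i$. Taking generating functions in (2) gives $X_{l+1}\equiv VX_l$ modulo $z^d$. Thus $X_l\equiv V^lX$ modulo $z^d$. For $j\le d$, it follows that $H_j$ is the symmetric part of the coefficient of $z^j$ in

$$G(z)=X^T\,2\operatorname{artanh}\big(zV(z)\big)\,X .$$

If $\|W\|<1$, the Hermitian part $K_\theta$ of $(I+e^{-i\theta}W)(I-e^{-i\theta}W)^{-1}$ is positive semidefinite and has mean $I$. Comparing Fourier series gives

$$2\operatorname{artanh}W=\frac1{2\pi}\int_{-\pi}^{\pi}2\operatorname{artanh}(e^{i\theta})\,K_\theta\,d\theta .$$

Consequently $|\operatorname{Im}c^TG(z)c|\le\frac\pi2c^TYc$ for all real $c$.

The entrywise imaginary part of $\frac1\pi(G+G^T)$ is therefore a harmonic function with values between $-Y$ and $Y$. Its boundary function $\mathbf h$ is odd in $\theta$ and satisfies $\int_0^\pi\mathbf h\sin j\theta\,d\theta=H_j$ for $j\le d$. ∎

Two consequences will be used. For $k=1$, the moment body

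$$Z_d=\{(m_1(h),\dots,m_d(h)):|h|\le1\}=\{H:(1,H)\in\mathcal M_{d,1}\}\tag{3}$$

has a strictly feasible representation of size $O(d^2)$.

For a matrix polynomial $P=\sum_{j=1}^dP_jU_{j-1}$, write $\langle H,P\rangle=\sum_j\operatorname{tr}(H_jP_j)$. By (D), the cone

$$\mathcal N_{d,k}=\{(Z,P):\operatorname{tr}(ZY)\ge\langle H,P\rangle\text{ for all }(Y,H)\in\mathcal M_{d,k}\}$$

has a rational representation of size $O(kd^2)$.

### 2.2 Case $q$ odd

Let $q=2\nu+1$, $d=2qn+1$ and $k=(\nu+1)(\nu n+1)$. The lifted variables are:

* polynomials $y_i\in\pi^{in}$ for $0\le i\le q$, with $y_0=1$ and $y_1=p$;
* a linear form $\zeta$ on the polynomials $F(t,u)$ of degree at most $qn$ in $t$ and at most $q$ in $u$.

For $F=\sum_iF_i(t)u^i$, write $y(F)=\sum_iF_iy_i$.

Let $e(t,u)$ be the column of the $k$ monomials $t^au^i$ with $a\le\nu n$ and $i\le\nu$. Let $w_i(t)\in\mathbb R^k$ consist of $\nu+1$ blocks, with $(1,t,\dots,t^{\nu n})$ in block $i$ and zeros elsewhere. We impose two constraints.

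* **(C1)** $\big(\zeta(u\,ee^T),\ y(u\,ee^T)\big)\in\mathcal N_{d,k}$, where $\zeta$ and $y$ act entrywise.
* **(C2)** There is $(Y,H)\in\mathcal M_{d,k}$ such that, for $0\le i,j\le\nu$ and $0\le a\le qn$,
$$y_{i+j}=w_i^TYw_j,\qquad \zeta(t^au^{i+j})=\langle H,t^aw_iw_j^T\rangle .$$

All matrix polynomials here have degree less than $d$. The system has rational data and size $O(kd^2)=O(q^4n^3)$.

**Proposition 5.** *For every $p\in\pi^n$, the minimum of $\zeta(u^q)$ subject to (C1) and (C2) equals $\|p\|_q^q$.*

*Proof.* Put $\sigma=\operatorname{sgn}p$.

**STEP 1: the value is attained.** Take $y_i=p^i$ and $\zeta(F)=\int\sigma F(t,p(t))\,dt$. Then $\zeta(u^q)=\|p\|_q^q$.

Let $\bar e(t)=e(t,p(t))$. For every $(Y,H)\in\mathcal M_{d,k}$, property (M2) gives

$$\langle H,p\,\bar e\bar e^T\rangle=\int p\,\bar e^T\mathbf h\bar e\le\int|p|\,\bar e^TY\bar e .$$

This is (C1). For (C2), apply (M1) to $h=\sigma$ and to the vector $c$ with $c^Tw_i=p^i$ for all $i\le\nu$.

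**STEP 2: the value is a lower bound.** Let $(y,\zeta)$ be feasible, and define $\zeta'(F)=\int\sigma\,y(F)\,dt$. We claim that every $g=c^Te$ satisfies

$$(\zeta\pm\zeta')(ug^2)\ge0,\qquad(\zeta'\pm\zeta)(pg^2)\ge0.\tag{4}$$

For the first pair, test (C1) against the tuples (M1) with this $c$ and $h=\mp\sigma$.

For the second, write $g=\sum_ig_i(t)u^i$ and $w=\sum_ig_iw_i$. By (C2) and (M2),

$$\zeta'(pg^2)=\int|p|\,w^TYw,\qquad\zeta(pg^2)=\int p\,w^T\mathbf hw,$$

and $|w^T\mathbf hw|\le w^TYw$. This proves (4).

Now put $\Delta_i=(u-p)u^{\nu-1-i}p^i$ for $0\le i<\nu$. We have the polynomial identities

$$S_+:=u^q-qup^{q-1}+(q-1)p^q=\sum_{i=0}^{\nu-1}\big((2i+1)u+(2i+2)p\big)\Delta_i^2,$$

$$S_-:=u^q+qup^{q-1}-(q-1)p^q=u\big((u^\nu)^2+q(p^\nu)^2\big)-(q-1)\,p\,(p^\nu)^2 .$$

The first is the factorization $S_+=(u-p)^2\sum_{j=0}^{q-2}(j+1)u^{q-2-j}p^j$, with the terms grouped by the parity of $j$.

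Each of $\Delta_i$, $u^\nu$ and $p^\nu$ has the form $c^Te$. So (4) gives $(\zeta+\zeta')(S_+)\ge0$ and $(\zeta-\zeta')(S_-)\ge0$. Adding these and using $y(u)=p$, we get

$$0\le2\zeta(u^q)+2\zeta'\big((q-1)p^q-qup^{q-1}\big)=2\zeta(u^q)-2\int|p|^q .\qquad∎$$

Step 2 is an analogue of Jensen's inequality for pseudo-moments [5, 13]. Here the sums of squares are split according to whether two signs agree. Adding the constraint $\zeta(u^q)\le1$ proves Theorem 1 for odd $q$.

### 2.3 Case $q$ even

**Lemma 6.** *Let $q=2^j\beta$ with $j\ge0$ an integer and $\beta\ge1$ real, and let $\epsilon\ge0$. Suppose that a set $C$ between $B^\beta_{2^jn}$ and $(1+\epsilon)B^\beta_{2^jn}$ has a representation of size $N$. Then some set between $B_n^q$ and $(1+\epsilon)B_n^q$ has a representation of size $N+O(2^jn)$.*

*Proof.* Introduce $s_i\in\pi^{2^in}$, with coefficient vectors $\mathbf s_i$, and set $s_0=p$. Let $\mathbf t_i=(1,t,\dots,t^{2^in})^T$. Impose $s_j\in C$ and, for $i<j$,

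$$s_{i+1}=\mathbf t_i^TS_i\mathbf t_i,\qquad\begin{pmatrix}S_i&\mathbf s_i\\\mathbf s_i^T&1\end{pmatrix}\succeq0 .$$

These constraints imply $s_{i+1}\ge s_i^2$ pointwise, and they allow equality. Since $\|p\|_q^{2^j}=\|p^{2^j}\|_\beta$, both inclusions follow. ∎

Taking $\beta$ odd and $\epsilon=0$ completes the proof of Theorem 1.

## 3. Resolving the polynomial problem: case $q$ real

### 3.1 Why an error is necessary

*Proof of Proposition 3.* Suppose that $B_n^q$ is semialgebraic. Then so is the norm on $\pi^n$.

Let $q$ be irrational. For $a>1$,

$$\|t+a\|_q=A(a)\Big(1-\Big(\frac{a-1}{a+1}\Big)^{q+1}\Big)^{1/q},$$

where $A$ is analytic and positive near $1$. So $A(a)-\|t+a\|_q$ has the irrational order $q+1$ at $a=1$. This contradicts the existence of a Puiseux expansion.

Let $q$ be rational, and put $\psi=(1+x^2)^q$. Then $\int_0^x\psi=\frac x2\|1+x^2t^2\|_q^q$ is algebraic in $x$. Taking a normalized field trace gives a primitive of $\psi$ in $\mathbb C(x,\psi)$. This field is a direct sum of lines $\mathbb C(x)\psi^j$, each stable under differentiation. So some primitive has the form $r\psi$ with $r$ rational, and

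$$(1+x^2)r'+2qxr=1+x^2 .$$

A pole of $r$ away from $\pm i$ is impossible. A pole of order $j$ at $\pm i$ would force $q=j$. Thus $r$ is a polynomial, and comparing degrees gives $\deg r=1$. But the equation also gives $r(\pm i)=0$, a contradiction. ∎

### 3.2 Sketch of the proof of Theorem 2

By Lemma 6, it is enough to treat an exponent $1<\beta<2$. We work first in the space $\mathcal S_d$ of sine polynomials $s=\sum_{j=1}^ds_j\sin j\theta$, with norms taken on $(0,\pi)$. We will show:

* the integral of a particular smoothing of $|s|$ can be read off exactly from $Z_{d+1}$ (STEP 1);
* $|s|^\beta$ is close to a positive combination of few such smoothings (STEP 2);
* $\pi^n$ embeds almost isometrically in $\mathcal S_d$ with $d$ small (STEP 3).

Quadrature over a scale parameter, combined with repeated square roots, is the pattern of [10]. The point specific to our problem is the identity of Step 1.

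### 3.3 STEP 1: An exact formula for the smoothed $L^1$ norm

For $\lambda>0$, let $\varphi_\lambda$ be defined by

$$\varphi_\lambda(0)=\varphi_\lambda'(0)=0,\qquad\varphi_\lambda''(u)=\frac2\pi\,\frac{\lambda}{u^2+\lambda^2}.$$

Then $\varphi_\lambda'(u)=\frac2\pi\arctan(u/\lambda)$, and a direct computation gives

$$\varphi_\lambda(u)=\max_{|h|<1}\Big\{uh+\frac{2\lambda}\pi\log\cos\frac{\pi h}2\Big\}.\tag{5}$$

Put $\Phi_\lambda(s)=\int_0^\pi\varphi_\lambda(s(\theta))\,d\theta$, and define the convex set

$$W=\big\{(m,\rho):\rho\ge0,\ \text{and }(m,a+2\rho),\,(m,a-2\rho)\in Z_{d+1}\text{ for some }a\in\mathbb R\big\}.$$

**Lemma 7.** *The set $W$ contains $(0,1)$, and $\rho\le1$ on $W$. For every $s\in\mathcal S_d$,*

$$\Phi_\lambda(s)=\sup_{(m,\rho)\in W}\Big\{\sum_{j=1}^ds_jm_j+2\lambda\log\rho\Big\}.$$

*Proof.* We recall the facts that we need about Schur's algorithm [14, 15]. The maps $\omega$ in (1) correspond bijectively to sequences of Schur parameters $\kappa_1,\kappa_2,\ldots\in[-1,1]$, where a sequence stops if it reaches $\pm1$. The $j$-th Taylor coefficient of $\omega$ is

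$$\kappa_j\prod_{i<j}(1-\kappa_i^2)+\text{a polynomial in }\kappa_1,\dots,\kappa_{j-1}.$$

Moreover, with the value $-\infty$ allowed,

$$\frac1{2\pi}\int_{-\pi}^\pi\log\big(1-|\omega(e^{i\theta})|^2\big)\,d\theta=\sum_j\log(1-\kappa_j^2).\tag{6}$$

By (1), a point $m\in Z_d$ determines the parameters of index at most $d$, and conversely. Put $\rho(m)=\prod_{j\le d}(1-\kappa_j^2)$.

For fixed $m$, equation (1) gives $m_{d+1}=2\rho(m)\kappa_{d+1}+\text{const}$. So the fibre of $Z_{d+1}$ over $m$ is an interval of length $4\rho(m)$. If the sequence has stopped, then $\rho(m)=0$ and the fibre is a point. Hence

$$W=\{(m,\rho):m\in Z_d,\ 0\le\rho\le\rho(m)\}.$$

Since $\rho(m)\le1$ and $\rho(0)=1$, the first assertions follow.

On the upper half of the circle we have $\frac\pi2h=\arg\frac{1+\omega}{1-\omega}$ almost everywhere. Therefore

$$\cos\frac{\pi h}2=\frac{1-|\omega|^2}{|1-\omega^2|}.$$

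The function $1-\omega^2$ has positive real part, so it is outer. It equals $1$ at the origin, so $\log|1-\omega^2|$ has mean zero on the circle. By (6) and symmetry,

$$\frac1\pi\int_0^\pi\log\cos\frac{\pi h}2\,d\theta=\sum_j\log(1-\kappa_j^2).$$

For given $m$, the maximum of the right side is $\log\rho(m)$. It is obtained by setting the later parameters to zero. Integrating (5) and maximizing over $h$ proves the formula. ∎

It remains to remove the logarithm. For an integer $\ell\ge1$, let $\widetilde\Phi_\lambda$ be given by the formula of Lemma 7 with $\log\rho$ replaced by

$$\log_\ell\rho:=2^\ell\big(\rho^{2^{-\ell}}-1\big).$$

**Lemma 8.** *The epigraph of $\widetilde\Phi_\lambda$ has a representation of size $O(d^2+\ell)$. For $0<\delta<1$,*

$$0\le\widetilde\Phi_\lambda(s)-\Phi_\lambda(s)\le\delta\|s\|_1+\lambda2^{-\ell}\log^2\delta .$$

*Proof.* For $0<\rho\le1$ we have

$$\log\rho\le\log_\ell\rho\le\log\rho+2^{-\ell-1}\log^2\rho .$$

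The left inequality gives the lower bound. For the upper bound, replace $(m,\rho)\in W$ by $(1-\delta)(m,\rho)+\delta(0,1)\in W$. The linear term changes by at most $\delta\|s\|_1$. The new last coordinate is at least $\max(\rho,\delta)$, so the right inequality gives the claim.

To represent $\widetilde\Phi_\lambda$, describe $W$ by two copies of (3). Put $\rho_0=\rho$ and add the $2\times2$ matrix inequalities expressing $\rho_{i+1}^2\le\rho_i$ for $i<\ell$. These imply $\rho\ge0$. Then $\widetilde\Phi_\lambda(s)$ is the supremum of

$$\sum_js_jm_j+2\lambda\,2^\ell(\rho_\ell-1)$$

over this system.

The system is strictly feasible. Start from the diagonal matrix $\Gamma$ in the proof of Theorem 4. Set $\Gamma[0,0;1,d]$ and its symmetric entry to $\rho$ in one copy and to $-\rho$ in the other. Take all $\rho_i=\rho$, with $\rho>0$ small. Now apply (D). ∎

### 3.4 STEP 2: From the smoothings to the power $\beta$

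**Lemma 9.** *Let $1<\beta<2$ and $0<\epsilon\le1/10$, and put $\Lambda=\log(d/\epsilon)$. There is a convex function $\Psi$ on $\mathcal S_d$ such that*

$$\big|\Psi(s)-\|s\|_\beta^\beta\big|\le\epsilon\qquad\text{whenever }\|s\|_\beta\le2,$$

*and whose epigraph has a representation of size $O(d^2\Lambda^2+\Lambda^3)$.*

*Proof.* For $0<\eta\le1$ and $j\in\mathbb Z$, put

$$\lambda_j=e^{j\eta},\qquad c_j=\beta(\beta-1)\sin(\pi\beta/2)\,\eta\,\lambda_j^{\beta-1}.$$

Then $0<c_j\le2\eta\lambda_j^{\beta-1}$.

**The full sum.** The function $g(x)=e^{\beta x}/(1+e^{2x})$ has Fourier transform

$$\hat g(\xi)=\frac{\pi}{2\sin\big(\pi(\beta-i\xi)/2\big)}.$$

Thus $|\hat g(\xi)|\le\hat g(0)/\sinh(\pi|\xi|/2)$. Apply Poisson summation to $\eta\sum_jg(j\eta-\log|u|)$. For $u\ne0$, this shows that $\sum_jc_j\varphi_{\lambda_j}''(u)$ equals $\beta(\beta-1)|u|^{\beta-2}$ up to a relative error of at most $5e^{-\pi^2/\eta}$. Integrating twice from $0$ gives

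$$\Big|\sum_{j\in\mathbb Z}c_j\varphi_{\lambda_j}(u)-|u|^\beta\Big|\le5e^{-\pi^2/\eta}|u|^\beta.\tag{7}$$

**The tails.** For $u>0$ we have $0\le1-\varphi_\lambda'(u)\le\sqrt{\lambda/u}$ and $0\le\frac2{\pi\lambda}-\varphi_\lambda''(u)\le u^2/\lambda^3$. Integration gives, for all $u$,

$$0\le|u|-\varphi_\lambda(u)\le2\sqrt{\lambda|u|},\qquad0\le\frac{u^2}{\pi\lambda}-\varphi_\lambda(u)\le\frac{u^4}{\lambda^3}.\tag{8}$$

For an integer $K\ge1/\eta$, define

$$\Psi(s)=\Big(\sum_{j<-K}c_j\Big)\|s\|_1+\sum_{|j|\le K}c_j\widetilde\Phi_{\lambda_j}(s)+\Big(\sum_{j>K}\frac{c_j}{\pi\lambda_j}\Big)\|s\|_2^2 .$$

Both infinite sums converge because $1<\beta<2$.

**The error.** If $\|s\|_\beta\le2$, then $\|s\|_1=O(1)$ and $\|s\|_\infty=O(d)$. By (7), (8) and Lemma 8, the error is

$$O\Big(e^{-\pi^2/\eta}+e^{-K\eta/2}+d^4e^{-2K\eta}+K\eta\,e^{2K\eta}\big(\delta+2^{-\ell}\log^2\delta\big)\Big).$$

Choose $1/\eta$ first, then $K\eta$, then $\log(1/\delta)$, then $\ell$. Each can be taken $O(\Lambda)$ so that the error is at most $\epsilon$. In particular $K=O(\Lambda^2)$.

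**The size.** The norm $\|s\|_1$ is the support function of $Z_d$, so (3) and (D) apply. The last term is a convex quadratic. Each of the $2K+1$ middle terms has size $O(d^2+\ell)$. ∎

### 3.5 STEP 3: From the interval to sine polynomials

We use the $\tanh$ substitution of sinc approximation [16].

**Lemma 10.** *Let $1<\beta<2$ and $0<\epsilon\le1/10$. There is a linear map $E:\pi^n\to\mathcal S_d$, with $d=O((n+\log(1/\epsilon))^2)$, such that*

$$(1-\epsilon)\|p\|_\beta\le\|Ep\|_\beta\le(1+\epsilon)\|p\|_\beta .$$

*Proof.* Put $f(x)=p(\tanh x)(\cosh x)^{-2/\beta}$. Then $\|f\|_{L^\beta(\mathbb R)}=\|p\|_\beta$. For the estimates, normalize $\|p\|_\beta=1$.

Expansion in Legendre polynomials gives $\|p\|_\infty\le(n+1)^2$. Bernstein's ellipse inequality gives $|p|\le(1+\sqrt2)^n\|p\|_\infty$ on the closed unit disc.

In the strip $|\operatorname{Im}x|\le\pi/4$ we have

$$|\tanh x|\le1,\qquad\operatorname{Re}\cosh x>0,\qquad|\cosh x|\ge\cosh(\operatorname{Re}x)/\sqrt2 .$$

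So $f$ is analytic there, and $|f(x)|=O(4^ne^{-|\operatorname{Re}x|})$.

For an integer $T\ge1$, the function

$$\tilde f(x)=\sum_{j\in\mathbb Z}\big(f(x-T+4jT)-f(-x-T+4jT)\big)$$

is odd and $4T$-periodic. It is analytic and $O(4^n)$ in the strip. On $[0,2T]$ it differs from $f(x-T)$ by $O(4^ne^{-T})$. The $L^\beta$ norm of $f$ outside $[-T,T]$ is also $O(4^ne^{-T})$.

The function $\theta\mapsto\tilde f(2T\theta/\pi)$ is analytic and $O(4^n)$ for $|\operatorname{Im}\theta|\le1/T$. Its $j$-th sine coefficient is therefore $O(4^ne^{-j/T})$.

Let $Ep$ be $(2T/\pi)^{1/\beta}$ times its partial sum of order $d=T^2$. The preceding estimates give

$$\big|\|Ep\|_\beta-1\big|=O(4^nT^2e^{-T}).$$

This is at most $\epsilon$ for some $T=O(n+\log(1/\epsilon))$. ∎

### 3.6 Final result

*Proof of Theorem 2.* First let $1<\beta<2$ and $\epsilon\le1/10$. Take $E$ and $d$ from Lemma 10, and $\Psi$ from Lemma 9.

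The convex set $\{\Psi\le1+\epsilon\}$ contains the $L^\beta$ unit ball of $\mathcal S_d$. It misses the sphere of radius $1+3\epsilon$, on which $\Psi\ge1+2\epsilon$. So it lies inside that sphere.

It follows that

$$C=\big\{p\in\pi^n:\Psi\big(Ep/(1+\epsilon)\big)\le1+\epsilon\big\}$$

satisfies

$$B_n^\beta\subset C\subset\frac{(1+\epsilon)(1+3\epsilon)}{1-\epsilon}B_n^\beta\subset(1+7\epsilon)B_n^\beta .$$

Its size is $O((n+\log(1/\epsilon))^6)$. Replacing $\epsilon$ by $\epsilon/7$ proves the theorem for the exponent $\beta$. For $\beta=1$, Theorem 1 gives an exact representation of smaller size.

Finally, write any $q\ge1$ as $2^j\beta$ with $1\le\beta<2$, and apply Lemma 6. The degree becomes $2^jn\le qn$. ∎

## 4. Conclusion: From the integral to the matrix inequality

### Consequences for the polynomial problem

**Corollary 11.** *If $q$ is a positive integer, $(P_n^q)$ is equivalent to a semidefinite program of size $O(q^4n^3)$.*

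*For any real $q\ge1$, suppose that some admissible polynomial has norm at most $M_0<M$, and let $0<\epsilon\le\min(1/2,\,1-M_0/M)$. Then there is a semidefinite program of size $O((qn+\log(1/\epsilon))^6)$ whose feasible polynomials are all admissible for $(P_n^q)$, and whose value exceeds $P_n^{q,*}$ by at most*

$$\frac{2M^2\|\gamma\|_{q'}}{M-M_0}\,\epsilon .$$

*Proof.* The first claim is Theorem 1.

For the second, impose $p\in\frac M{1+\epsilon}C$, with $C$ from Theorem 2. This implies $\|p\|_q\le M$. Mix an optimal polynomial with the given admissible one, using the weight $\epsilon M/(M-M_0)$ for the latter. The mixture has norm at most $(1-\epsilon)M$, so it is feasible. Its objective value satisfies the stated bound. ∎

The representations can be composed with any linear map between spaces of polynomials. They therefore also cover $L^q$ bounds on derivatives, and they can be combined with pointwise constraints in sum-of-squares form.

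### Consequences for the functional problem

**Corollary 12.** *Let $1<q\le\infty$, let $\gamma,a_1,\dots,a_L\in\pi^n$, and suppose that $(F^q)$ is feasible.*

*If $q'$ is an integer, that is, if $q\in\{\infty,2,\frac32,\frac43,\dots\}$, then $F^{q,*}$ is exactly the value of a semidefinite program of size $O(q'^4n^3)$.*

*For every such problem and $0<\epsilon\le1/2$, whether or not $q'$ is an integer, there is a semidefinite program of size $O((q'n+\log(1/\epsilon))^6)$ whose value lies between the values of $(F^q)$ for the radii $M$ and $M/(1+\epsilon)$.*

*Proof.* The ball of $L^q$ is weak-$*$ compact, so the minimax theorem gives

$$F^{q,*}=\sup_{y\in\mathbb R^L}\Big\{b^Ty-M\Big\|\gamma-\sum_iy_ia_i\Big\|_{q'}\Big\}.$$

Let $C$ be the set given by Theorem 1 or Theorem 2 for the exponent $q'$. In its representation, multiply the constant terms by a variable $\tau\ge0$. Since $C$ is bounded, this represents the cone $\{(p,\tau):\tau\ge0,\ p\in\tau C\}$.

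Maximize $b^Ty-M\tau$ subject to $\gamma-\sum_iy_ia_i\in\tau C$. This constraint allows $\tau$ to equal the norm of that polynomial, and it forces $\tau$ to be at least the norm divided by $1+\epsilon$. In the exact case, $\epsilon=0$. Both claims follow. ∎

### Further research

* Reduce the sizes. The exponents have not been optimized, and numerical conditioning has not been studied.
* Treat one-sided integrands such as $\max(p,0)^2$, which our identities do not cover.
* Decide whether second-order cone representations of polynomial size exist for odd $q\ge3$.

## References

1. O. Devolder, F. Glineur, Y. Nesterov, *Polynomial approximation for infinite-dimensional optimization problems in Lebesgue spaces*, BFG conference, Leuven, 2009.
2. Y. Nesterov, Squared functional systems and optimization problems, in *High Performance Optimization*, Kluwer, 2000.
3. J. Bourgain, J. Lindenstrauss, V. Milman, Approximation of zonoids by zonotopes, *Acta Math.* 162 (1989).
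4. C. Scheiderer, Spectrahedral shadows, *SIAM J. Appl. Algebra Geom.* 2 (2018).
5. J. W. Helton, J. Nie, Semidefinite representation of convex sets, *Math. Program.* 122 (2010).
6. C. Scheiderer, Smooth hyperbolicity cones are second-order cone representable, arXiv:2509.17121.
7. M. G. Krein, A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*, AMS, 1977.
8. S. Haddad, A. Halder, The curious case of integrator reach sets, Part I: Basic theory, arXiv:2102.11423.
9. A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.* 26 (2001).
10. H. Fawzi, J. Saunderson, P. A. Parrilo, Semidefinite approximations of the matrix logarithm, *Found. Comput. Math.* 19 (2019).
11. A. Ben-Tal, A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, 2001.
12. J. Agler, J. E. McCarthy, *Pick Interpolation and Hilbert Function Spaces*, AMS, 2002.
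13. J. B. Lasserre, Convexity in semialgebraic geometry and polynomial optimization, *SIAM J. Optim.* 19 (2009).
14. B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, AMS, 2005.
15. D. W. Boyd, Schur's algorithm for bounded holomorphic functions, *Bull. London Math. Soc.* 11 (1979).
16. F. Stenger, *Numerical Methods Based on Sinc and Analytic Functions*, Springer, 1993.
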